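# Multi-Agent Off-Policy Value Function Learning with Eligibility Traces: Exact Communication Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many bits a team must exchange to use off-policy eligibility traces when each agent sees only its own actions and rewards. The quantity to be learned is the minimizer of the $H$-truncated $\lambda$-weighted cost of Cassano, Yuan and Sayed, in a state space much larger than the data. The behavior policy is a product over agents, and the target policy may be correlated across them. For every such pair whose importance ratios involve at least two agents, we give an algorithm and a lower bound that agree up to logarithmic factors, at every horizon $H\ge2$ and every sufficiently small error $\epsilon$. The answer has a sharp threshold in $\lambda$. Below it, $\Theta(\epsilon^{-2})$ bits are needed at all horizons. Above it, untruncated traces cost $\epsilon^{-\alpha^\star}$ bits, for an explicit $\alpha^\star>2$. For $K$ identical, independently acting agents, the threshold is set by the $L^{2K/(K+1)}$ norm of the importance ratio, whereas variance is governed by the $L^2$ norm. The lower bound follows from a data-processing inequality for interactive protocols whose constant depends neither on the number of agents nor on the number of samples.

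## I. Introduction

Policy evaluation estimates the return of a target policy from recorded experience. With linear function approximation the estimate is biased, and eligibility traces control this bias by looking several steps ahead. If the experience comes from a different behavior policy, a look-ahead of $h$ steps must be corrected by a product of $h$ importance ratios.

Cassano, Yuan and Sayed [1] combine these ingredients in a decentralized algorithm with linear convergence. In their team scenario the state is global and the rewards are local. A footnote observes that off-policy operation requires each agent to know the team's behavior policy. Evaluating the weights also requires the team's actions, over all $H$ steps of the trace.

We ask what the trace parameters $\lambda$ and $H$ cost in communication when those actions are observed locally. Sending every weight is one option, but it can be wasteful. An agent can search its own record for unusual action sequences without communicating, and consult the others only about what it finds.

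### A. Related Work

Suttle et al. [2] and Chen, Zhou and Chen [3] recover the team's ratio by running consensus on the logarithms of the local ratios. By batching, [3] needs few communication rounds, but information is still sent about every transition. We show that, with traces, any such scheme can be worse than optimal by a power of $1/\epsilon$. For a single learner, the sample cost of long products of weights is studied in [4], [5].

Our problem is also one of estimation from vertically partitioned data. For two parties, Hadar et al. [6] determine the cost of estimating binary and Gaussian correlations, and Liu [7] treats sparse binary sources. Those proofs use a two-party tensorization. The many-party inequality of Braverman et al. [8] assumes that the parties' inputs are independent under both hypotheses, whereas here the signal lies in their dependence. Like [8], we use a Hellinger inequality of Jayram [9].

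Multiparty disjointness and intersection of random sets are studied in [10], [11]. In particular, [11] shows that the sparsest set drops out of the exponent of the search cost. Our rate function contains a weighted version of this effect.

We borrow several other devices: mixture importance sampling [12], transmitting a sample by its index [13], conditioning two inputs in opposite orders [14], and hiding structure in a large, randomly labeled state space [15].

### B. Contribution

There are two contributions. First, we show that the optimal number of bits is, up to logarithmic factors,

$$
\inf_{\alpha\ge2}\left(\frac{\max\{1,\gamma\lambda R_\alpha\}^{H}}{\epsilon}\right)^{\alpha},
$$

where $R_\alpha$ is an explicit function of the two policies. The formula holds for each pair of policies separately. No bound on the size or moments of the team's ratio can replace it: two teams whose ratios have the same distribution can have different exponents. We know of no earlier characterization of the communication cost of multi-step weights.

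Second, we prove an inequality (Theorem 2) that limits how much a $K$-party protocol can learn about a weak dependence among its inputs. It applies to arbitrary finite alphabets, and its proof takes all expectations under the product law.

### C. Notation and Paper Outline

Logarithms are natural, $\mathrm{KL}$ is relative entropy, $I$ is mutual information, and $\Delta_K$ is the probability simplex. The $k$-th marginal of $\nu$ is $\nu^k$. Under a product law, $\mathbb E_k$ averages over agent $k$'s variables only. Norms $\|\rho\|_q$ are taken under the behavior policy.

The letter $\kappa$ denotes positive constants that may change from line to line. These, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, may depend on $K,M,\gamma,\lambda,\sigma$ and the list of policies below. They never depend on $\epsilon$, $H$ or the number of states.

Section II formulates the problem. Section III derives the algorithm, Section IV proves its optimality, and Section V gives examples.

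## II. Problem Setting

### A. Team Decision Processes and Truncated Traces

A team of $K\ge2$ agents acts in a finite Markov decision process (MDP) with states $\mathcal S$, team actions $\mathcal A=\prod_k\mathcal A^k$ and discount $\gamma\in(0,1)$. Agent $k$ receives $r^k(s,a,s')\in[-1,1]$. The team reward is $r=K^{-1}\sum_k r^k$.

**Assumption 1.** There is a fixed finite list $\{(\pi_o,\phi_o)\}_{o\in\mathcal O}$ of pairs of distributions on $\mathcal A$. Each state has a context $o(s)$, and its target and behavior policies are $\pi_{o(s)}$ and $\phi_{o(s)}$. Each $\phi_o=\prod_k\phi_o^k$ is a product with full support. The behavior chain is irreducible and aperiodic, with stationary law $d^\phi$.

Write $\rho_o=\pi_o/\phi_o$.

**Assumption 2.** There are agents $i\ne j$ and contexts $o',o''$, possibly equal, such that $\rho_{o'}$ depends on $a^i$ and $\rho_{o''}$ depends on $a^j$.

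Fix $\lambda\in(0,1]$ and put $\beta=\gamma\lambda$. Along a stationary behavior trajectory, let $x_t$ be the feature vector of $s_t$, and let $\xi_h=\prod_{t<h}\rho_{o(s_t)}(a_t)$. By [1, Lemma 3], the unregularized $H$-truncated $\lambda$-weighted cost is minimized at $\theta^o=A^{-1}b$, where

$$
A=\mathbb E[x_0x_0^T]-\sum_{h=1}^Hc_h\,\mathbb E[\xi_hx_0x_h^T],\qquad
b=\sum_{h=1}^H\beta^{h-1}\mathbb E[\xi_hx_0r_{h-1}], \tag{1}
$$

and $c_h=\gamma(1-\lambda)\beta^{h-1}+\beta^H\mathbf 1\{h=H\}$. Note that $0\le c_h\le\beta^{h-1}$ and $\sum_hc_h\le\gamma$. We allow $H=\infty$. For $\lambda=1$ and $H=\infty$, the vector $\theta^o$ gives the best linear approximation of the target value function in $L^2(d^\phi)$.

**Assumption 3.** The features have dimension at most $M$ and Euclidean norm at most one. The least singular value of $A$ is at least $\sigma$, where $0<\sigma\le1-\gamma$ is fixed.

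### B. Definition of Communication Cost

The data are $N$ independent stationary behavior trajectories of length $N$. Each agent sees the states, its own actions and its own rewards. The policies and features are known to everyone. The transition and reward functions are unknown.

The agents send bits over a connected network and may use private and shared randomness. The shared randomness and the bits already sent determine who speaks next, to whom, and when the protocol ends.

Let $B^\star(\epsilon,H)$ be the least $B$ for which some $N$ has the following property. For every state set, context map and feature map, there is a protocol of at most $B$ bits that succeeds on all MDPs satisfying the assumptions. Success means that, with probability at least $3/4$, every agent outputs $\widehat\theta$ with $\|\widehat\theta-\theta^o\|\le\epsilon$.

**Remark 1.** The number $N$ may be arbitrarily large, but it may not grow with $|\mathcal S|$. This restriction matters. If every state is visited many times, one-step samples can be spliced into trajectories, and our lower bound does not apply.

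**Remark 2.** In the on-policy case, which Assumption 2 excludes, each agent can estimate $A$ and its share of $b$ alone. Then $O(\log(1/\epsilon))$ bits suffice.

### C. Rate Function

For $\alpha\ge2$, $w\in\Delta_K$ and a distribution $\nu$ on the support of $\pi_o$, define

$$
\begin{aligned}
F_o(\nu,w)&=\mathrm{KL}(\nu\|\phi_o)-\sum_kw_k\mathrm{KL}(\nu^k\|\phi_o^k)-\alpha\,\mathrm{KL}(\nu\|\pi_o)\\
&=\alpha\,\mathbb E_\nu\log\rho_o-(\alpha-1)\mathrm{KL}(\nu\|\phi_o)-\sum_kw_k\mathrm{KL}(\nu^k\|\phi_o^k).
\end{aligned}\tag{2}
$$

The second form shows that $F_o$ is concave in $\nu$. With the convention $1^\infty=1$, set

$$
\alpha\log R_\alpha=\min_{w\in\Delta_K}\max_{o,\nu}F_o(\nu,w),\qquad
\Phi(\epsilon,H)=\inf_{\alpha\ge2}\left(\frac{\max\{1,\beta R_\alpha\}^H}{\epsilon}\right)^\alpha. \tag{3}
$$

In the first line of (2), the first term measures how rare action strings with empirical law $\nu$ are in the data. The second is the part of that rarity which one agent can screen for alone. The third discounts strings that matter little under the target policy.

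**Remark 3.** The function $\alpha\log R_\alpha$ is nonincreasing and Lipschitz in $\alpha$. Hence $\alpha\log(\beta R_\alpha)$ decreases strictly to $-\infty$, and

$$
\alpha^\star=\min\{\alpha\ge2:\beta R_\alpha\le1\}
$$

exists. The infimum in (3) can be restricted to $[2,\alpha^\star]$, and $\Phi(\epsilon,\infty)=\epsilon^{-\alpha^\star}$.

**Lemma 1.** Let $p=\alpha/(\alpha-1)$.

(a) We have $R_\alpha\le\max_o\|\rho_o\|_p$. Equality holds if $\mathbb E_{\phi_o}[\rho_o^p\mid a^k]$ is constant in $a^k$ for every $o$ and $k$.

(b) If each $\pi_o$ is a product, with local ratios $\rho_o^k$, then

$$
R_\alpha=\min_{w\in\Delta_K}\max_o\prod_k\|\rho_o^k\|_{q_k},\qquad q_k=\frac{\alpha}{\alpha-1+w_k}.
$$

If the agents also have identical policies, then $w_k=1/K$ is optimal, and $R_2=\max_o\|\rho_o\|_{2K/(K+1)}$.

*Proof.* See Appendix A. ∎

From now on, $\ell=\log(1/\epsilon)$ and $\bar H=\min\{H,\ell\}$. We assume that $2\le H\le\infty$ and that $\epsilon$ is below a sufficiently small constant, so that $\bar H\ge2$.

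## III. Distributed Policy Evaluation

### A. Distributed Setting

A bit can be relayed to everyone along a spanning tree with $K-1$ transmissions, so we describe the algorithm in terms of broadcasts. Every agent can estimate $\mathbb E[x_0x_0^T]$ alone. By (1), it remains to estimate

$$
m_h=\mathbb E[\xi_hy_h],\qquad y_h=(x_0x_h^T,\;x_0r_{h-1}).
$$

All entries of $y_h$ lie in $[-1,1]$.

### B. Algorithm Derivation

Each agent will select trajectories using a score that it computes locally. Fix $\alpha\in[2,\alpha^\star]$ and $p=\alpha/(\alpha-1)$.

**Lemma 2.** There are $w\in\Delta_K$ and functions $u_o^k\ge0$ on $\mathcal A^k$, with $\mathbb E_{\phi_o^k}u_o^k=1$, such that $g_o=\prod_k(u_o^k)^{w_k}$ is positive wherever $\rho_o$ is, and

$$
\mathbb E_{\phi_o}[\rho_o^p\,g_o^{1-p}]\le R_\alpha^p\quad\text{for every }o. \tag{4}
$$

Here $0^0=1$, and terms with $\rho_o=0$ are omitted.

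*Proof.* See Appendix B. ∎

Let $\bar u$ be the largest value taken by these functions, and put

$$
U_h^k=\prod_{t<h}u^k_{o(s_t)}(a_t^k),\qquad U_h=\sum_kw_kU_h^k.
$$

Let $\epsilon'=\epsilon/\kappa_0$ for a large constant $\kappa_0$. Let $H'=\min\{H,\lceil\kappa\ell\rceil\}$, with $\kappa$ large enough that $\sum_{H'<h\le H}\beta^{h-1}\le\epsilon'$. Finally, let

$$
n_h=\left\lceil\left(h^2\beta^{h-1}R_\alpha^h/\epsilon'\right)^\alpha\right\rceil .
$$

> **Algorithm 1: Locally screened traces**
>
> For $h=1,\dots,H'$, repeat the following $n_h$ times.
>
> 1. Draw an agent $k\sim w$ using shared randomness.
> 2. Agent $k$ reads unused trajectories in order, accepting each with probability $U_h^k/\bar u^h$. At the first acceptance, it broadcasts how many it has read.
> 3. Every agent broadcasts its first $h$ actions on that trajectory, and a random sign whose mean is its reward at time $h-1$.
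> 4. All agents compute $\xi_h\widehat y_h/U_h$, where $\widehat y_h$ is $y_h$ with the reward replaced by the average of the signs.
>
> Let $\widehat m_h$ be the average of these $n_h$ values. Form $\widehat A,\widehat b$ from (1), omitting $h>H'$, and output $\widehat A^{-1}\widehat b$.

**Theorem 1.** For every $\alpha\in[2,\alpha^\star]$,

$$
B^\star(\epsilon,H)\le\kappa\,\epsilon^{-\alpha}\sum_{h=1}^{H'}h^{2\alpha+1}(\beta R_\alpha)^{\alpha h}+\kappa\ell^2. \tag{5}
$$

Consequently $B^\star(\epsilon,H)\le\bar H^{\kappa}\,\Phi(\epsilon,H)$.

*Proof.* Suppose first that the supply of trajectories is unlimited. Conditioning step by step gives $\mathbb EU_h^k=1$. Each trajectory is therefore accepted with probability $\bar u^{-h}$, and the accepted one has density $U_h^k$ with respect to the behavior law. After averaging over $k$, its density is $U_h$. Different repetitions are independent.

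The arithmetic–geometric mean inequality gives $U_h\ge\prod_{t<h}g_{o(s_t)}(a_t)$. Thus $U_h>0$ whenever $\xi_h>0$, and the value in step 4 has mean $m_h$. By (4), each of its entries has $p$-th absolute moment at most

$$
\mathbb E[\xi_h^pU_h^{1-p}]\le\mathbb E\prod_{t<h}\big(\rho_{o(s_t)}^p\,g_{o(s_t)}^{1-p}\big)(a_t)\le R_\alpha^{ph}.
$$

The von Bahr–Esseen inequality [16] states that $\mathbb E|\sum Z_n|^p\le2\sum\mathbb E|Z_n|^p$ for independent centered variables and $1\le p\le2$. Hence each entry of $\widehat m_h-m_h$ has mean absolute value at most $4R_\alpha^hn_h^{-1/\alpha}$.

For large $N$, each entry of $\widehat A-A$ and $\widehat b-b$ therefore has mean absolute value at most $\sum_h4\epsilon'/h^2+2\epsilon'\le9\epsilon'$. By Markov's inequality, with probability at least $9/10$,

$$
\|\widehat A-A\|+\|\widehat b-b\|\le90(M^2+M)\epsilon'.
$$

For large $\kappa_0$ the right side is at most $\sigma/2$. Since $\|\theta^o\|\le1/(\sigma(1-\gamma))$, a large $\kappa_0$ also gives

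$$
\|\widehat\theta-\theta^o\|\le\frac2\sigma\left(\|\widehat b-b\|+\|\widehat A-A\|\,\|\theta^o\|\right)\le\epsilon.
$$

The count in step 2 has mean $\bar u^h$, and a positive integer $n$ has a prefix code of length at most $2\log_2n+1$. One repetition thus costs $O(h)$ bits in expectation. The total is $O(\sum_hhn_h)$, which has the form (5).

Abort if the cost exceeds twenty times this bound. Choose $N\ge H'$ so large that the data run out with probability at most $1/20$. This choice does not depend on the MDP, and the total failure probability is below $1/4$.

The last assertion follows by optimizing over $\alpha$, since $H'\le\kappa\bar H$ and $\Phi\ge\epsilon^{-2}$. ∎

## IV. Lower Bound

### A. An Inequality for Interactive Protocols

Let $\phi=\prod_k\phi^k$ be a positive product law on a finite set. For a function $f$ on this set, define

$$
\Psi(f)=\max_k\max_{a^k}\mathbb E_\phi[f^2\mid a^k].
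$$

Consider independent pairs $(a_n,z_n)$, $1\le n\le m$, with $a_n\sim\phi$ and $z_n\in\{\pm1\}$. Under $P_0$ the sign is fair and independent of $a_n$. Under $P_1$ its conditional mean is $f(a_n)$. Agent $k$ sees all the pairs $(a_n^k,z_n)$.

**Theorem 2.** Suppose that $|f|\le1/8$ and that $\mathbb E_if=\mathbb E_jf=0$ for two agents $i\ne j$. Let $T$ be the transcript of a protocol of at most $B$ bits, each of which may be heard by everyone. Then, for all $m$ and $K$,

$$
\mathrm{KL}(P_0^T\|P_1^T)\le15\,\Psi(f)\,B.
$$

*Proof.* The signs and the protocol's randomness have the same law under both hypotheses. By convexity of relative entropy we may fix them. The protocol is then deterministic, and $dP_1/dP_0=\prod_n(1+f_n)$ with $f_n=z_nf(a_n)$.

Unless otherwise marked, expectations are under $P_0$. The inputs that produce a given transcript form a product set, so the agents' inputs are independent given $T$.

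*Step 1: reduction to one sample.* Let $X_n=a_n^i$, and let $Y_n$ collect the other agents' parts of $a_n$. Put $\mathcal G_n=\sigma(T,X_{<n},Y_{>n})$ and

$$
e_n=\mathbb E[f_n\mid\mathcal G_n,X_n]+\mathbb E[f_n\mid\mathcal G_n,Y_n]-\mathbb E[f_n\mid\mathcal G_n],\qquad \tilde f_n=f_n-e_n.
$$

Then $|\tilde f_n|\le1/2$, and $\tilde f_n$ is a function of $(T,X_{\le n},Y_{\ge n})$. Because the sequences $X$ and $Y$ are independent given $T$,

$$
\mathbb E[\tilde f_n\mid T,X_{<n},Y]=0=\mathbb E[\tilde f_n\mid T,X,Y_{>n}]. \tag{6}
$$

Let $Z=\prod_n(1+\tilde f_n)$. For every function $g$ of $(T,X_{\le n},Y_{\ge n})$,

$$
\mathbb E[Zg\mid T]=\mathbb E[(1+\tilde f_n)g\mid T]. \tag{7}
$$

To see this, integrate out $X_m,\dots,X_{n+1}$, and then $Y_1,\dots,Y_{n-1}$, in that order. At its turn, each variable appears in only one remaining factor, and (6) removes that factor.

In particular, $\mathbb E[Z\mid T]=1$. Jensen's inequality under the density $Z$, followed by (7), gives

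$$
\log\frac{P_0(T)}{P_1(T)}
=-\log\mathbb E\Big[Z\prod_n\frac{1+f_n}{1+\tilde f_n}\,\Big|\,T\Big]
\le\sum_n\mathbb E\Big[(1+\tilde f_n)\log\frac{1+\tilde f_n}{1+f_n}\,\Big|\,T\Big].
$$

Now use $s\log(s/t)\le(s-t)+(s-t)^2/t$ and $\mathbb Ee_n=\mathbb Ef_n=0$. Since $X_n$ and $Y_n$ are independent given $\mathcal G_n$, we obtain

$$
\mathrm{KL}(P_0^T\|P_1^T)\le\frac87\sum_n\mathbb Ee_n^2
\le\frac87\sum_n\mathbb E\Big[\mathbb E[f_n\mid\mathcal G_n,X_n]^2+\mathbb E[f_n\mid\mathcal G_n,Y_n]^2\Big]. \tag{8}
$$

*Step 2: the bound for one sample.* Fix $n$ and condition on $(X_{<n},Y_{>n})$. We still have $a_n\sim\phi$, and its $K$ parts are still independent given $T$. Define

$$
s_k(a^k,T)=\sqrt{P_0(a_n^k=a^k\mid T)/\phi^k(a^k)},\qquad I_k=I(a_n^k;T).
$$

Let $\bar{\mathbb E}$ be the expectation under which $a\sim\phi$ and $T$ are independent, with $T$ keeping its law. Write $\mathbb E_T$, $\mathbb E_X$ and $\mathbb E_Y$ for its partial averages. Bayes' rule gives $\mathbb E_T\prod_{k\in S}s_k^2=1$ for every $a$ and every set $S$ of agents.

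**Lemma 3** (Jayram [9])**.** If nonnegative random variables $s_k$ satisfy $\mathbb E\prod_{k\in S}s_k^2=1$ for all $S$, then

$$
\mathbb E\Big(1-\prod_ks_k\Big)^2\le4\sum_k\mathbb E(1-s_k)^2.
$$

*Proof.* See Appendix C. ∎

Put $s=s_i$ and $s'=\prod_{k\ne i}s_k$. Squared Hellinger distance is at most relative entropy, so $\bar{\mathbb E}(1-s_k)^2\le I_k$ and $\bar{\mathbb E}(1-s')^2\le\sum_{k\ne i}I_k$.

Apply Lemma 3 at each $a$, multiply by $f(a)^2$, and average. Since $\mathbb E_T(1-s_k)^2$ depends only on $a^k$,

$$
\bar{\mathbb E}[f^2(1-ss')^2]\le4\Psi(f)\sum_kI_k. \tag{9}
$$

The pair $(T,Y_n)$ has density $s'^2$ with respect to $\bar{\mathbb E}$. Hence the second moment of $\mathbb E[f_n\mid T,Y_n]$ is $\bar{\mathbb E}(s'\,\mathbb E_X[fs^2])^2$. Because $\mathbb E_Xf=0$,

$$
s'\,\mathbb E_X[fs^2]=\mathbb E_X[fs(ss'-1)]+\mathbb E_X[f(s-1)].
$$

By Cauchy–Schwarz and $\mathbb E_Xs^2=1$, the square of this expression is at most

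$$
2\,\mathbb E_X[f^2(1-ss')^2]+2\,\mathbb E_X[f^2]\;\mathbb E_X(1-s)^2.
$$

By (9), its average is at most $\Psi(f)(8\sum_kI_k+2I_i)$.

We also have $\mathbb E_Yf=0$, because $Y$ includes agent $j$. Exchanging the roles of $X$ and $Y$ bounds the other second moment by $\Psi(f)(8\sum_kI_k+2\sum_{k\ne i}I_k)$. The two bounds add up to $18\Psi(f)\sum_kI_k$.

*Step 3: summation.* Averaged over $(X_{<n},Y_{>n})$, the sum $\sum_kI_k$ equals $I(X_n;T\mid X_{<n})+I(Y_n;T\mid Y_{>n})$. By the chain rule, these terms sum over $n$ to

$$
I(X;T)+I(Y;T)=I(X,Y;T)\le B\log2.
$$

Substitute into (8) and use $\frac87\cdot18\log2<15$. ∎

### B. Hard Decision Processes

Let $\mu(o,a)\ge0$ be an array that vanishes wherever $\pi_o(a)=0$. Write $\mu_o=\sum_a\mu(o,a)$, $|\mu|=\sum_o\mu_o$ and $\nu_o=\mu(o,\cdot)/\mu_o$. Omitting contexts of zero mass, define

$$
\begin{aligned}
G(\mu)&=\min_k\sum_o\mu_o\big[\mathrm{KL}(\nu_o\|\phi_o)-\mathrm{KL}(\nu_o^k\|\phi_o^k)\big],\\
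L(\mu)&=|\mu|\log(1/\beta)+\sum_o\mu_o\,\mathrm{KL}(\nu_o\|\pi_o).
\end{aligned}
$$

**Lemma 4.** For every constant $\kappa_1$ and all sufficiently small $\epsilon$, there is an integer array $\mu$ such that

$$
|\mu|\le\min\Big\{H-2,\frac{\ell}{\log(1/\beta)}\Big\},\qquad
L(\mu)\le\ell-\kappa_1\log\bar H,\qquad
\frac{e^{G(\mu)-2L(\mu)}}{\epsilon^2}\ge\bar H^{-\kappa}\Phi(\epsilon,H).
$$

*Proof.* See Appendix D. ∎

**Theorem 3.** We have $B^\star(\epsilon,H)\ge\bar H^{-\kappa}\Phi(\epsilon,H)$ and $B^\star(\epsilon,H)\ge\epsilon^{-2}/\kappa$.

*Proof.* Take an integer array $\mu$ with $h=|\mu|\le H-2$, and put $J=|\mathcal O||\mathcal A|$.

*Step 1: the signal.* Fix a sequence of $h$ contexts in which $o$ occurs $\mu_o$ times. Let $\mathcal W$ be the set of action strings in which each pair $(o,a)$ occurs $\mu(o,a)$ times.

We use the following fact [17, Theorem 11.1.4]. If $\nu$ is a possible empirical law of $n$ draws from $\mathcal A$, its probability under independent sampling from $q$ lies between $(n+1)^{-|\mathcal A|}e^{-n\mathrm{KL}(\nu\|q)}$ and $e^{-n\mathrm{KL}(\nu\|q)}$.

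Let $\mathcal W^k$ be the set of agent $k$'s strings with the marginal counts of $\mu$. By permutation symmetry, $\phi(\mathcal W\mid a^k)$ equals $\phi(\mathcal W)/\phi^k(\mathcal W^k)$ on $\mathcal W^k$, and it vanishes elsewhere. Therefore

$$
\beta^h\pi(\mathcal W)\ge(h+1)^{-J}e^{-L(\mu)},\qquad
\max_{k,a^k}\phi(\mathcal W\mid a^k)\le(h+1)^Je^{-G(\mu)}. \tag{10}
$$

Prepend the contexts $o',o''$ of Assumption 2 to the sequence. Let $f'$ and $f''$ be fixed positive multiples of $\rho_{o'}-\mathbb E_i\rho_{o'}$ and $\rho_{o''}-\mathbb E_j\rho_{o''}$, scaled so that $|f'f''|\le1/8$. Both have positive mean under the corresponding target policy, since $\mathbb E_\pi[\rho-\mathbb E_i\rho]=\|\rho-\mathbb E_i\rho\|_2^2$. For $0<\delta\le1$, put

$$
f(a_1,\dots,a_{h+2})=\delta\,f'(a_1)f''(a_2)\,\mathbf 1\{(a_3,\dots,a_{h+2})\in\mathcal W\}.
$$

This function satisfies the hypotheses of Theorem 2, and $\Psi(f)\le\delta^2(h+1)^Je^{-G(\mu)}$.

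*Step 2: two MDPs.* Both MDPs cycle through phases $0,1,\dots,h+3$. Phase $0$ repeats with probability $1/2$, and every other phase lasts one step. Phases $1,\dots,h+2$ carry the contexts chosen above, and during them the state records the actions taken since phase $1$ began. The remaining contexts are arbitrary.

On entry to phase $h+3$, a sign $z$ replaces this record and is paid to every agent. All other rewards are zero. In the first MDP the sign is fair. In the second, its conditional mean is $f$ evaluated at the action string of that cycle. The only feature is the constant $1$. Thus $A\in[1-\gamma,1]$, and Assumptions 1 and 3 hold.

In the first MDP, $\theta^o=0$. In the second, start from $d^\phi$ and follow the target policy. The phase is unaffected by the actions, so a sign is paid at any given time with probability $1/(h+5)$. If its action string began before time zero, its mean is zero, because $\mathbb E_{\phi_{o'}}f'=0$. Otherwise its mean is $\mathbb E_\pi f>0$. Since $h+1\le H-1$, (10) gives

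$$
\theta^o\ge b\ge\frac{\beta^{h+1}\mathbb E_\pi f}{h+5}\ge\frac{\delta e^{-L(\mu)}}{P_h},\qquad P_h=\kappa(h+5)^{J+1}.
$$

Choose $\delta=3\epsilon P_he^{L(\mu)}$, and suppose for now that $\delta\le1$. The two solutions then differ by at least $3\epsilon$.

*Step 3: hiding the record.* Fix the $N$ that attains $B^\star$. Choose $Q$ divisible by the number of states in each phase. Split the states of each phase into equally many copies, $Q$ in all, and let each transition choose a uniform copy of its destination. Name the copies in each phase by a uniformly random bijection onto $\{1,\dots,Q\}$.

This changes neither $A$ nor $b$, and it preserves the assumptions. The state set, contexts and features do not depend on the bijections.

As $Q\to\infty$, the probability that any copy appears twice in the data tends to zero. Without a repetition, the names within each phase are uniformly distributed distinct labels, independent of the recorded actions and signs. Replacing them by independent uniform labels therefore changes the law of the data by $o(1)$ in total variation.

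The agents can simulate these modified data from the samples of Theorem 2, using one sample per cycle. They draw phases and names from shared randomness, and draw their actions in phases $0$ and $h+3$ locally. For large $Q$, a protocol with $B^\star+1$ bits thus announces the correct hypothesis with probability at least $2/3$ under each.

Pinsker's inequality gives $\mathrm{KL}(P_0^T\|P_1^T)\ge2/9$. By Theorem 2,

$$
B^\star+1\ge\frac{2}{135\,\Psi(f)}\ge\frac{e^{G(\mu)-2L(\mu)}}{\kappa\,(h+5)^{3J+2}\,\epsilon^2}. \tag{11}
$$

Taking $\mu=0$ proves the second assertion. For the first, choose $\kappa_1$ so that $3P_h\le\bar H^{\kappa_1}$ whenever $h\le\min\{H,\ell/\log(1/\beta)\}$. The array of Lemma 4 then has $\delta\le1$, and (11) gives the result. ∎

**Corollary 1.** Under Assumptions 1–3,

$$
\bar H^{-\kappa}\,\Phi(\epsilon,H)\le B^\star(\epsilon,H)\le\bar H^{\kappa}\,\Phi(\epsilon,H).
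$$

(a) If $\gamma\lambda R_2<1$, then $B^\star(\epsilon,H)=\Theta(\epsilon^{-2})$, uniformly in $H$.

(b) If $\gamma\lambda R_2>1$, then $\alpha^\star>2$, and $B^\star(\epsilon,\infty)$ equals $\epsilon^{-\alpha^\star}$ up to a factor $\ell^\kappa$. For finite $H$ and $\ell\ge\kappa H$, the cost is $(\gamma\lambda R_2)^{2H}\epsilon^{-2}$ up to a factor $H^\kappa$.

*Proof.* Combine Theorems 1 and 3. In (a), the series in (5) converges for $\alpha=2$. In (b), use Remark 3. Its Lipschitz property shows that $\alpha=2$ attains the infimum in (3) when $\ell\ge\kappa H$. ∎

**Remark 4.** The same construction bounds the number $n$ of transitions needed by a learner that sees all actions. Such data meet at most $n$ cycles. Each contributes relative entropy at most

$$
\mathbb E_\phi f^2\le\delta^2e^{-\sum_o\mu_o\mathrm{KL}(\nu_o\|\phi_o)}.
$$

The proof of Lemma 4 remains valid when the marginal terms are deleted from $F_o$ and $G$. By (12) below, this replaces $R_\alpha$ with $\max_o\|\rho_o\|_{\alpha/(\alpha-1)}$. Hence $n\ge\bar H^{-\kappa}\Phi$, with $\Phi$ computed from these larger quantities. A scheme that sends at least one bit for each transition in its data inherits this bound.

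## V. Examples

Both examples have two agents, one context, uniform behavior, $H=\infty$ and $\gamma\lambda=0.9$.

### A. Example I

Each agent has two actions, and its target policy chooses them independently with probabilities $3/4$ and $1/4$. The team's ratio is a product of two independent factors, each uniform on $\{3/2,1/2\}$. Direct calculation gives

$$
\|\rho\|_{4/3}\approx1.087,\qquad\|\rho\|_{3/2}\approx1.129,\qquad\|\rho\|_2=1.25.
$$

Since $0.9\|\rho\|_2>1$, the second moment of $(\gamma\lambda)^h\xi_h$ grows exponentially in $h$. Since $0.9\|\rho\|_{3/2}>1$, Remark 4 shows that communicating about every transition takes more than $\epsilon^{-3}$ bits for small $\epsilon$.

However, Lemma 1(b) gives $R_2=\|\rho\|_{4/3}$, and $0.9R_2<1$. The optimal cost is therefore $\Theta(\epsilon^{-2})$.

### B. Example II

Each agent's action is now a pair of bits. The ratio is again a product of two factors. The $t$-th factor is $3/2$ if the agents' $t$-th bits agree, and $1/2$ otherwise. This ratio has exactly the same distribution as in Example I.

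Here $\mathbb E[\rho^p\mid a^k]$ is constant, so Lemma 1(a) gives $R_\alpha=\|\rho\|_{\alpha/(\alpha-1)}$. The values above show that $3<\alpha^\star<4$. The target policy favors coordination, which neither agent can recognize from its own record, and local screening does not improve the exponent.

## Appendix A: Proof of Lemma 1

We use the Gibbs variational formula: for $t>0$,

$$
\max_\nu\{\mathbb E_\nu g-t\,\mathrm{KL}(\nu\|q)\}=t\log\mathbb E_qe^{g/t}, \tag{12}
$$

with maximizer $\nu\propto qe^{g/t}$. The value $g=-\infty$ is allowed.

For (a), delete the marginal terms from (2). By (12), the maximum becomes $\alpha\log\|\rho_o\|_p$, attained at $\nu\propto\phi_o\rho_o^p$. Under the stated condition this $\nu$ has marginals $\phi_o^k$, so the deleted terms vanish.

For (b), replace $\nu$ by the product of its marginals. This preserves $\mathbb E_\nu\log\rho_o$ and does not increase $\mathrm{KL}(\nu\|\phi_o)$. The maximization therefore separates over agents. Formula (12), with $t=\alpha-1+w_k$, gives $\alpha\log\|\rho_o^k\|_{q_k}$ for agent $k$.

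Finally, $\max_{o,\nu}F_o(\nu,w)$ is convex in $w$. For identical agents it is also symmetric, so the uniform vector minimizes it. ∎

## Appendix B: Proof of Lemma 2

Let $w$ attain the minimum in (3), and fix $o$. We have $\mathrm{KL}(\nu^k\|\phi_o^k)=\sup_{u^k}\mathbb E_\nu\log u^k$, where $u^k$ ranges over positive functions of mean one under $\phi_o^k$. Thus

$$
F_o(\nu,w)=\inf_u\Big\{\mathbb E_\nu\Big[\alpha\log\rho_o-\sum_kw_k\log u^k\Big]-(\alpha-1)\mathrm{KL}(\nu\|\phi_o)\Big\}.
$$

The expression in braces is continuous, concave in $\nu$ and convex in $u$. Both domains are convex, and that of $\nu$ is compact. Sion's theorem [18] therefore allows us to exchange the maximum over $\nu$ with the infimum. By (12),

$$
\inf_u\,(\alpha-1)\log\mathbb E_{\phi_o}\Big[\rho_o^p\prod_k(u^k)^{(1-p)w_k}\Big]=\max_\nu F_o(\nu,w)\le\alpha\log R_\alpha.
$$

The expectation is lower semicontinuous on the compact set of nonnegative functions of mean one. A limit point of a minimizing sequence thus satisfies (4). Finiteness of (4) forces $g_o>0$ wherever $\rho_o>0$. ∎

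## Appendix C: Proof of Lemma 3

We reproduce Jayram's argument. Write $s_S=\prod_{k\in S}s_k$ and use the $L^2$ norm. For disjoint sets $S,S'$,

$$
\|s_S-s_{S'}\|^2=2-2\,\mathbb Es_{S\cup S'}=\|1-s_{S\cup S'}\|^2.
$$

Any $n$ vectors satisfy $\sum_{a<b}\|v_a-v_b\|^2\le n\sum_a\|1-v_a\|^2$. For even $n$, a uniform perfect matching contains each pair with probability $1/(n-1)$. Hence $n$ disjoint sets can be merged in pairs so that $\sum_S\|1-s_S\|^2$ grows by a factor of at most $n/(n-1)$.

Start from the singletons, padded with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{r\ge1}(1-2^{-r})^{-1}<4$. ∎

## Appendix D: Proof of Lemma 4

Both $G$ and $L$ are continuous and positively homogeneous, and $L$ is convex. For $\alpha\ge2$,

$$
G(\mu)-\alpha L(\mu)=\alpha|\mu|\log\beta+\min_{w\in\Delta_K}\sum_o\mu_oF_o(\nu_o,w).
$$

Each summand is the perspective of a concave function, so the whole expression is concave in $\mu$. The minimax theorem and (3) give

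$$
\max_{|\mu|=1}\,[G(\mu)-\alpha L(\mu)]=\alpha\log(\beta R_\alpha). \tag{13}
$$

Maximize $2\ell+G-2L$ over real arrays with $|\mu|\le H$ and $L(\mu)\le\ell$. The feasible set is compact, because $L(\mu)\ge|\mu|\log(1/\beta)$. Let $\mu^\star$ be a maximizer.

The constraint $L\le\ell$ is strict at $\mu=0$, so it has a Lagrange multiplier, which we write as $\alpha-2\ge0$. By homogeneity and (13), the optimal value is

$$
\alpha\ell+\sup_{|\mu|\le H}[G-\alpha L]=\alpha\ell+\alpha\log\big(\max\{1,\beta R_\alpha\}^H\big)\ge\log\Phi(\epsilon,H).
$$

It remains to create slack and to round. Put $\tau=\kappa_2\log\bar H\ge2$. Scale $\mu^\star$ down until its mass is $(|\mu^\star|-\tau)_+$, and then round every entry down. The resulting integer array satisfies the required bound on $|\mu|$.

Since $0\le G,L\le\kappa|\mu|$, scaling changes the objective by $O(\tau)$. Unless the scaled array is zero, scaling also reduces $L$ by at least $\tau\log(1/\beta)$.

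Both $L$ and each expression in the minimum defining $G$ are fixed linear combinations of terms $t$ and $t\log t$. Here $t$ is a sum of entries and is at most $\kappa\bar H$. Rounding therefore changes $G$ and $L$ by $O(\log\bar H)$, with a constant independent of $\kappa_2$.

A sufficiently large $\kappa_2$ now gives $L\le\ell-\kappa_1\log\bar H$. If the scaled array is zero, the same inequality holds for small $\epsilon$, because $\bar H\le\ell$. In either case the objective has decreased by only $O(\log\bar H)$. ∎
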